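# Safe Reachability of Hybrid Systems: Which Maps Occur?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe reachability, introduced by Moggi, Farjudian, Duracz and Taha, sends a closed set of states to the smallest closed invariant set containing it. It is a closure operator and preserves finite unions. We ask for a converse: which closure operators $A$ on the closed subsets of $[0,1]^n$ arise by observing the safe reachability of a system on a larger space?

For systems with a σ-compact transition relation, the answer is a single condition. For each compact $B$, the sets $I$ with $A(I)\cap B=\emptyset$ must be the closed subsets of the members of an increasing family indexed by $\omega^\omega$. Every such $A$ arises from a system on $\mathbb R^{n+1}$ described by finitely many polytopes with real vertices. We deduce a characterization for arbitrary hybrid systems on Banach spaces.

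We also show that every unsafe compact set has a countable closed unsafe subset. The least Cantor–Bendixson rank of such a subset is at most 1 for semi-algebraic systems on the line, and takes every countable value for one rational polyhedral system in the plane. For another such planar system, taken as its own hard constraint, both safe reachability and its best robust approximation are $\Pi^1_1$-complete.

## Introduction

Ordinary reachability preserves all unions, so it is determined by a preorder on states, and every preorder occurs. No such description comes with the **safe reachability** map $\mathsf{Rs}$ of [MFDT17], which accounts for Zeno behaviors by requiring the reachable set to be topologically closed. By [MFDT17, Thm 3.8], $\mathsf{Rs}$ is a closure and preserves *finite* unions. It need not preserve infinite ones, and a set may be unsafe although each of its states is safe.

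This leaves open what safe reachability can detect about a set. The known laws allow a system whose safe initial sets are exactly the finite sets, or exactly the sets of measure zero. We therefore ask:

> Which closure operators are safe reachability maps of hybrid systems?

We let the system have auxiliary states, and we observe it on a cube $X=[0,1]^n$.

### Contributions

Our main result (Thm 4.3) concerns systems whose transition relation is σ-compact. A closure $A$ comes from such a system exactly when, for every compact set of bad states, the safe sets have an **$\omega^\omega$-base**. The condition refers only to inclusions among closed sets, with no assumption of definability. Nevertheless, it yields a system on $\mathbb R^{n+1}$ with no flow and finitely many affine jump rules, rational except for one real parameter. For arbitrary systems on Banach spaces, the answer is given by intersections of families with such bases (Thm 4.4).

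We then study what it takes for a set to be unsafe. An unsafe compact set always contains a countable closed unsafe set (Thm 5.1), and we determine how complicated that set may have to be (Thm 5.2).

Finally, [MFDT17] asks whether the best robust approximation $\mathsf{Rs}^\Box$ is computable, given a compact system of hard constraints. For a fixed rational polyhedral system of hard constraints in the plane, we show that it is $\Pi^1_1$-complete (Thm 5.3).

### Related Work

- [MFDT17] supplies the framework, with hybrid systems defined as in [GST09]. We use the numbering of its arXiv version. The sequels [FM23, BF26] study robust approximation over non-compact spaces. We know of no earlier description of the maps that occur.
- Increasing families indexed by $\omega^\omega$ are a classical tool in topology and functional analysis [Chr74, CO87, Ban16]. The passage to the sets $D_s$ in Prop 3.3 is borrowed from there. Our saturation operator is closure in the Arhangel'skii–Franklin space [AF68], whose role as a test space for iterated limits is known from [FR90].
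- Encoding stacks by affine maps is standard [Moo90, KCG94]. In [AM98, Bou99], Zeno trajectories with piecewise constant derivatives decide arithmetical and hyperarithmetical sets, at levels that grow with the dimension. Safe reachability goes beyond all hyperarithmetical sets in dimension two.
- With unrestricted perturbations one obtains chain reachability, which is upper semicomputable in the compact case [Col07]. Existence of a polyhedral invariant proving safety is complete for computably enumerable problems [Mon26]. By Thm 5.3, existence of an arbitrary closed invariant is $\Sigma^1_1$-complete.

### Summary

- Sec 1 and Sec 2 fix notation and define the closure induced by a system.
- Sec 3 gives a normal form for families of safe sets.
- Sec 4 proves the two characterizations.
- Sec 5 treats unsafe subsets and computability.
- Sec 6 gives examples, including a compact system that violates the $\omega^\omega$-base condition.

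Appendix A contains the two longer proofs.

## 1. Mathematical preliminaries

We use the following notation.

- $\mathsf C(X)$ is the set of closed subsets of $X$. We order sets by inclusion.
- A **closure** on $\mathsf C(X)$ is a monotonic map $A$ with $I\subseteq A(I)=A(A(I))$. Thus $A(I)$ is the least fixed point of $A$ containing $I$.
- $\omega^*$ is the set of finite sequences of natural numbers, and $\varepsilon$ is the empty sequence. The **children** of $s$ are the sequences $sk$ with $k\in\omega$.
- $\omega^\omega$ is ordered pointwise, and $a|k$ is the prefix of $a$ of length $k$.
- $C^{(\alpha)}$ is the $\alpha$-th Cantor–Bendixson derivative of $C$. The **rank** of a non-empty countable compact set $C$ is the largest $\alpha$ with $C^{(\alpha)}\neq\emptyset$. Finite sets have rank 0.

Besides effective quantifier elimination and cylindrical decomposition for semi-algebraic sets [BCR98], we use three classical results.

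- **Christensen** [Chr74]. A separable metrizable space is Polish if its compact subsets have an increasing cofinal family indexed by $\omega^\omega$.
- **Spector** [Spe61]. The least fixed point of a monotonic arithmetical operator on subsets of $\omega$ is $\Pi^1_1$, uniformly in the operator. Each of its elements appears at a computable ordinal stage of the iteration.
- **Kleene** (see [Rog67]). There is a uniformly decidable sequence of trees $Q_e\subseteq\omega^*$ such that $\{e\mid Q_e\text{ is well-founded}\}$ is $\Pi^1_1$-complete.

## 2. Hybrid Systems and Induced Closures

**Definition 2.1** ([MFDT17]). A **hybrid system** (HS) on a Banach space $\mathbb S$ is a pair $\mathcal H=(F,G)$ of subsets of $\mathbb S\times\mathbb S$. It is closed, or compact, when both subsets are. We write $x\to y$ in either of two cases:

1. $(x,y)\in G$;
2. for some $d>0$ there is a continuous $f:[0,d]\to\mathbb S$ from $x$ to $y$ that is continuously differentiable on $(0,d)$ and satisfies $(f(t),\dot f(t))\in F$ there.

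A set $Z$ is **invariant** if $x\in Z$ and $x\to y$ imply $y\in Z$. The smallest invariant set containing $I$ is $\mathsf{Rf}(I)$, and the smallest closed one is $\mathsf{Rs}(I)$. A closed set $I$ is **safe** for a set $B$ of bad states if $\mathsf{Rs}(I)\cap B=\emptyset$.

**Definition 2.2.** A HS is

- **tame** if $\to$ is a countable union of compact subsets of $\mathbb S\times\mathbb S$;
- **polyhedral** if $\mathbb S=\mathbb R^m$, $F=\emptyset$, and $G$ is a finite union of compact convex polytopes;
- **rational polyhedral** if, in addition, these polytopes have rational vertices.

Given a compact space $X$ embedded in $\mathbb S$, the HS **induces** the closure $I\mapsto\mathsf{Rs}(I)\cap X$ on $\mathsf C(X)$. We embed $X=[0,1]^n$ in $\mathbb R^{n+1}$ as $X\times\{0\}$.

**Remark 2.3.** A HS with a semi-algebraic transition relation is tame. This covers polyhedral systems and the three running examples of [MFDT17].

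A compact HS is also tame when $F$ is the graph of a function. That function is continuous on a compact domain, so by Arzelà–Ascoli the flow transitions with duration in $[1/k,k]$ form a compact set.

**Example 2.4** (Doubling). On $\mathbb R$, take $F=\emptyset$ and $G=\{(x,2x)\mid 0\le x\le1\}$, with bad state $1$. Let
$$I=\{0\}\cup\{2^{-k}(1+1/k)\mid k\ge2\}.$$
Each point of $I$ has a finite orbit that misses $1$, so it is safe. But $\mathsf{Rs}(I)$ contains every $1+1/k$ with $k\ge 2$, hence also $1$.

## 3. Bases and Schemes

In this section $X$ is a compact metric space.

**Definition 3.1.** A family $\mathcal J\subseteq\mathsf C(X)$ has an **$\omega^\omega$-base**, or is **based**, if there are closed sets $C_a$, for $a\in\omega^\omega$, such that
$$a\le a'\implies C_a\subseteq C_{a'},\qquad \mathcal J=\{I\in\mathsf C(X)\mid\exists a.\ I\subseteq C_a\}.$$

A subset of $\omega^*$ is **saturated** if it contains $s$ whenever it contains infinitely many children of $s$. We write $\operatorname{sat}L$ for the least saturated superset of $L$.

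A **scheme** on $X$ is a family $U=(U_s\mid s\in\omega^*)$ of open subsets of $X$. Put $L(I)=\{s\mid U_s\cap I\ne\emptyset\}$. The scheme **flags** a closed set $I$ if $\varepsilon\in\operatorname{sat}L(I)$.

For $g:\omega^*\to\omega$, let $T_g$ be the tree generated from $\varepsilon$ by giving each node $s$ the children $sk$ with $k\ge g(s)$.

**Lemma 3.2.** *$\varepsilon\notin\operatorname{sat}L$ if and only if $L\cap T_g=\emptyset$ for some $g$.*

*Proof.* The complement of $T_g$ is saturated and omits $\varepsilon$, which gives one direction. Conversely, for each $s\notin\operatorname{sat}L$ choose $g(s)$ above the finitely many $k$ with $sk\in\operatorname{sat}L$. If $\varepsilon\notin\operatorname{sat}L$, induction on length shows that $T_g$ misses $\operatorname{sat}L$. ∎

**Proposition 3.3.** *A family $\mathcal J\subseteq\mathsf C(X)$ is based if and only if there is a scheme that flags exactly the closed sets outside $\mathcal J$.*

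*Proof.* Given a scheme, let $C_g=X\setminus\bigcup_{s\in T_g}U_s$. These closed sets increase with $g$. By Lemma 3.2, the unflagged sets are their closed subsets. Enumerating $\omega^*$ turns the index set into $\omega^\omega$.

Conversely, given a base $(C_a)$, define
$$D_s=\overline{\textstyle\bigcup\{C_a\mid a\text{ extends }s\}},\qquad U_s=X\setminus D_s.$$

Suppose $I\subseteq C_a$, and put $g(s)=a(|s|)$. Each $s\in T_g$ extends to some $a'\ge a$, so $I\subseteq D_s$. Hence $I$ is not flagged.

Suppose $I$ is not flagged. Some $T_g$ misses $L(I)$, and an infinite branch $a$ of $T_g$ satisfies $I\subseteq D_{a|k}$ for every $k$. By compactness there is a finite set $P_k\subseteq\omega^\omega$ of extensions of $a|k$ such that $I$ lies within distance $2^{-k}$ of $\bigcup_{e\in P_k}C_e$.

For $k>i$, every $e\in P_k$ has $e(i)=a(i)$. Thus $\bigcup_kP_k$ takes finitely many values at each coordinate, and so has an upper bound $a'\in\omega^\omega$. Every point of $I$ is at distance 0 from the closed set $C_{a'}$. Hence $I\in\mathcal J$. ∎

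The next theorem obtains a scheme by searching backwards from the bad states.

**Theorem 3.4** (Normal form). *Let $\mathcal H$ be a tame HS on $\mathbb S$, and let $X,B\subseteq\mathbb S$ be compact. There is a scheme on $X$ that flags exactly the closed subsets of $X$ that are unsafe for $B$.*

*Proof.* Write $\to$ as an increasing union of compact sets $E_i$. For $s$ of even length, define compact sets $B_s$ by
$$B_\varepsilon=B,\qquad B_{ski}=\{x\mid\exists y.\ (x,y)\in E_i\text{ and }d(y,B_s)\le2^{-k}\},$$
where $d(y,\emptyset)=\infty$. For such $s$, put
$$U_s=\emptyset,\qquad U_{sk}=\{y\in\mathbb S\mid d(y,B_s)<2^{-k}\}.$$
The scheme consists of the intersections of these open sets with $X$.

*Flagged sets are unsafe.* Let $R=\mathsf{Rs}(I)$. Let $M$ consist of the nodes $s$ of even length with $R\cap B_s\ne\emptyset$, and the nodes $sk$ of odd length such that $d(y,B_s)\le2^{-k}$ for some $y\in R$. Then $L(I)\subseteq M$, and $M$ is saturated:

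- If $sk\in M$ for infinitely many $k$, then the closed set $R$ is at distance 0 from the compact set $B_s$. So $s\in M$.
- If $ski\in M$ for some $i$, then $sk\in M$ by invariance of $R$.

Hence, if $I$ is flagged, then $\varepsilon\in M$, that is, $R$ meets $B$.

*Unflagged sets are safe.* Choose $T_g$ disjoint from $L(I)$, and let $O=\bigcup_{t\in T_g}U_t$. This open subset of $\mathbb S$ misses $I$. It contains $B$, since $T_g$ has a node of length 1.

Suppose $x\to y$ with $y\in U_{sk}$ and $sk\in T_g$. Choose $i\ge g(sk)$ with $(x,y)\in E_i$, and let $j=g(ski)$. Then $x\in B_{ski}\subseteq U_{skij}\subseteq O$. So $\mathbb S\setminus O$ is a closed invariant set that contains $I$ and misses $B$. ∎

For an arbitrary HS, each single instance of reachability is accounted for by a tame system.

**Lemma 3.5.** *If $y\in\mathsf{Rs}_{\mathcal H}(I)$, then $y\in\mathsf{Rs}_{(\emptyset,E)}(I)$ for some countable subset $E$ of $\to$.*

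*Proof.* Let $W$ be the union of the sets $\mathsf{Rs}_{(\emptyset,E)}(I)$ over all countable $E\subseteq{\to}$. It contains $I$. It is invariant, because one transition can always be added to $E$. Every sequence in $W$ lies in a single $\mathsf{Rs}_{(\emptyset,E)}(I)$, so $W$ is closed. Hence $\mathsf{Rs}_{\mathcal H}(I)\subseteq W$. ∎

## 4. The Induced Closures

Now let $X=[0,1]^n$ with $n\ge1$. For $c\in\{1,2\}$ define
$$\varphi_c(x_1,\dots,x_n)=\bigl(x_2,\dots,x_n,\tfrac{x_1+c-1}{2}\bigr).$$
For a word $u=c_1\cdots c_m\in\{1,2\}^*$, let $\varphi_u=\varphi_{c_1}\circ\dots\circ\varphi_{c_m}$ and $X_u=\varphi_u(X)$. The boxes $X_u$ satisfy $X_u=X_{u1}\cup X_{u2}$, and their diameters tend to 0 as $|u|\to\infty$.

Given a scheme $U^u$ on $X$ for every word $u$, define
$$\operatorname{out}(C)=\bigl\{\lim_j\varphi_{u_j}(0)\ \big|\ |u_j|\to\infty,\text{ each }U^{u_j}\text{ flags }C,\text{ and the limit exists}\bigr\}.$$

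**Proposition 4.1** (Realization). *For every family $(U^u)$ of schemes on $X$, there is a polyhedral HS on $\mathbb R^{n+1}$ with the following properties.*

1. *A closed $C\subseteq X$ equals $Z\cap X$ for some closed invariant $Z$ if and only if $\operatorname{out}(C)\subseteq C$. Hence $\mathsf{Rs}(I)\cap X$ is the least such $C$ containing $I$.*
2. *Each jump has both ends in $X\cup(X\times[2,\infty))$, and at least one end outside $X$. Every point of $X$ has a jump.*
3. *The system is rational if the relation $X_v\subseteq U^u_s$ is computably enumerable in $(v,s,u)$.*

*Proof.* See Appendix A. ∎

**Corollary 4.2.** *Let $U$ be a scheme on $X$ and let $y\in X$. There is a system as in Prop 4.1 for which $\operatorname{out}(C)$ is $\{y\}$ when $U$ flags $C$, and is empty otherwise. In this system, a closed $I\subseteq X$ with $y\notin I$ is unsafe for $y$ exactly when it is flagged. The system is rational if $y=0$ and the relation $X_v\subseteq U_s$ is computably enumerable.*

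*Proof.* Choose words $u_j$ of length $j$ with $y\in X_{u_j}$, taking $u_j=1^j$ if $y=0$. Put $U^{u_j}=U$. For all other words use the scheme of empty sets, which flags nothing. ∎

**Theorem 4.3** (Tame systems). *For a closure $A$ on $\mathsf C([0,1]^n)$, the following are equivalent.*

1. *$A$ is induced by a tame HS on some Banach space.*
2. *For every compact $B\subseteq[0,1]^n$, the family $\{I\mid A(I)\cap B=\emptyset\}$ has an $\omega^\omega$-base.*
3. *$A$ is induced by a polyhedral HS on $\mathbb R^{n+1}$.*

*Proof.* (1)⟹(2) follows from Thm 3.4 and Prop 3.3, and (3)⟹(1) is immediate.

Assume (2). By Prop 3.3, for each word $u$ there is a scheme $U^u$ that flags $C$ exactly when $A(C)$ meets $X_u$. Each point of $A(C)$ lies in boxes $X_u$ with $|u|$ arbitrarily large, so $A(C)\subseteq\operatorname{out}(C)$. The reverse inclusion holds because $A(C)$ is closed and the boxes shrink.

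The system of Prop 4.1 therefore sends $I$ to the least closed $C\supseteq I$ with $A(C)\subseteq C$. That set is $A(I)$. ∎

**Theorem 4.4** (Arbitrary systems). *For a closure $A$ on $\mathsf C([0,1]^n)$, the following are equivalent.*

1. *$A$ is induced by a HS on some Banach space.*
2. *For every $y\in[0,1]^n$, the family $\mathcal J_y=\{I\mid y\notin A(I)\}$ is an intersection of based families.*
3. *$A$ is induced by a closed HS with $F=\emptyset$ on a Hilbert space, possibly non-separable.*

*Proof.* (1)⟹(2). Let $I\notin\mathcal J_y$, and take $E$ from Lemma 3.5. The system $(\emptyset,E)$ is tame, so its closed subsets of $X$ that are safe for $y$ form a based family. This family contains $\mathcal J_y$ and omits $I$.

(2)⟹(3). Let $\Lambda$ be the set of pairs $\lambda=(y,\mathcal J)$ with $\mathcal J\supseteq\mathcal J_y$ based. Prop 3.3 and Cor 4.2 give a system $\mathcal H_\lambda$ whose induced closure fixes $C$ exactly when $C\in\mathcal J$ or $y\in C$. By (2), the common fixed points of these closures are the fixed points of $A$.

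Let $(e_\lambda)$ be the standard basis of $\ell^2(\Lambda)$. Copy $\mathcal H_\lambda$ into $\mathbb R^n\times\ell^2(\Lambda)$ along $(x,t)\mapsto(x,te_\lambda)$, and let $\mathcal H$ be the union of the copies. By Prop 4.1(2), jumps from different copies are at distance at least 2, so $\mathcal H$ is closed.

A closed invariant set of $\mathcal H$ restricts to one of each $\mathcal H_\lambda$. So its intersection with $X$ is fixed by $A$.

Conversely, let $A(C)=C$. The copies of the sets $\mathsf{Rs}_{\mathcal H_\lambda}(C)$ all meet $X$ in $C$, and their parts outside $X$ are closed and at mutual distance at least 2. Their union is therefore closed and invariant, and it meets $X$ in $C$. Thus $A$ and the closure induced by $\mathcal H$ have the same fixed points, and they coincide.

(3)⟹(1) is immediate. ∎

## 5. Witnesses and Computability

**Theorem 5.1** (Countable witnesses). *In any HS, and for any set of bad states, every unsafe compact set has a countable closed subset that is unsafe.*

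*Proof.* Choose a bad state in $\mathsf{Rs}(I)$. By Lemma 3.5 and Thm 3.4, it suffices to show that a scheme that flags $I$ also flags a countable closed subset of $I$.

Build $\operatorname{sat}L(I)$ in stages. Stage 0 is $L(I)$. Stage $\beta>0$ adds the nodes with infinitely many children at earlier stages. Each node that appears does so at a countable stage. We prove:

> (∗) If $s$ appears at stage $\beta$, then $s\in\operatorname{sat}L(I')$ for some countable closed $I'\subseteq I$ of rank at most $\beta$.

For $\beta=0$, take one point of $I\cap U_s$. For $\beta>0$, induction gives, for infinitely many $k$, a countable closed $I_k\subseteq I$ of rank below $\beta$ with $sk\in\operatorname{sat}L(I_k)$.

The union of two saturated sets is saturated. Hence $C\mapsto\operatorname{sat}L(C)$ preserves finite unions. By splitting $I_k$ into finitely many closed pieces and keeping one, we may assume that its diameter is at most $2^{-k}$.

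The sets $I_k$ are non-empty, so along a subsequence they converge to a point $x\in I$. Let $I'$ be the union of $\{x\}$ and the sets of that subsequence. It is countable and closed, and $s\in\operatorname{sat}L(I')$. The union is locally finite away from $x$, so $(I')^{(\beta)}\subseteq\{x\}$. ∎

The **witness rank** of an unsafe compact set is the least rank of a countable closed unsafe subset. It is 0 exactly when some single state of the set is unsafe. In Example 2.4 it is 1.

**Theorem 5.2** (Witness ranks).

1. *For a HS on $\mathbb R$ with $F$ and $G$ semi-algebraic, every witness rank is at most 1.*
2. *There is a rational polyhedral HS on $\mathbb R^2$, with one bad state, for which every countable ordinal is a witness rank.*
3. *Over all rational polyhedral HS, with a rational polytope as initial set and one rational bad state, the witness ranks are exactly the computable ordinals. All of them occur in $\mathbb R^2$, with a segment as initial set.*

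*Proof.* See Appendix A. ∎

Parts 1 and 2 show that, for $n=1$, the dimension $n+1$ in Thm 4.3 cannot be lowered.

We turn to robustness. Let $\mathcal H_0$ be a compact HS with support $S_0$. For a polyhedral system, $S_0$ is the set of ends of jumps. In [MFDT17], $\mathsf{Rs}^\Box$ is the best Scott continuous approximation of $\mathsf{Rs}$, viewed as a function of a closed subsystem of $\mathcal H_0$ and a closed subset of $S_0$. By [MFDT17, Thm 4.20],
$$\mathsf{Rs}^\Box(\mathcal H_0,I)=\bigcap_{k\in\omega}\mathsf{Rs}_{\mathcal H_0}\bigl(\{x\in S_0\mid d(x,I)\le2^{-k}\}\bigr).\tag{1}$$

**Theorem 5.3.** *There are a rational polyhedral HS $\mathcal H_0$ on $\mathbb R^2$, a rational state $b$, and a computable sequence of rational states $x_e\in S_0$ such that*
$$\{e\mid b\in\mathsf{Rs}_{\mathcal H_0}(\{x_e\})\}=\{e\mid b\in\mathsf{Rs}^\Box(\mathcal H_0,\{x_e\})\}$$
*and this set is $\Pi^1_1$-complete. For all data of this kind, in any dimension, both sets are $\Pi^1_1$.*

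*Proof.* For the upper bound, take $E_i=G$ in the proof of Thm 3.4. Quantifier elimination makes $L(I)$ decidable, uniformly in a compact semi-algebraic $I$ defined over $\mathbb Q$. By Spector's theorem, $b\in\mathsf{Rs}(I)$ is a $\Pi^1_1$ condition. Equation (1) adds only a universal quantifier over $\omega$.

For hardness, take Kleene's trees $Q_e$ and define the uniformly decidable sets
$$L_e=\{s\in\omega^*\mid\text{no }t\in Q_e\text{ of length }|s|\text{ satisfies }t\le s\text{ pointwise}\}.$$
If $Q_e$ has an infinite branch $a$, then $T_g$ misses $L_e$ for $g(s)=a(|s|)$. Conversely, suppose some $T_g$ misses $L_e$, and let $a$ be a branch of $T_g$. The nodes of $Q_e$ bounded by $a$ form an infinite, finitely branching tree, which has a branch by König's lemma. By Lemma 3.2, $\varepsilon\in\operatorname{sat}L_e$ exactly when $Q_e$ is well-founded.

Let $W_e=(2^{-e-1},2^{-e})$, with midpoint $x_e$. Put $U_s=\bigcup\{W_e\mid s\in L_e\}$. An interval is contained in $U_s$ exactly when it is contained in one of these $W_e$. So Cor 4.2, with $y=b=0$, gives a rational system $\mathcal H_0$.

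Every non-empty closed $I\subseteq W_e$ has $L(I)=L_e$. Hence it is unsafe exactly when $Q_e$ is well-founded. By Prop 4.1(2), small neighborhoods of $x_e$ in $S_0$ lie in $W_e$. Equation (1) now gives the claim. ∎

If $\mathsf{Rs}^\Box$ were computable in the sense of effectively given domains, the condition $b\notin\mathsf{Rs}^\Box(\mathcal H_0,\{x_e\})$ would be computably enumerable. So the computability question of [MFDT17] has a negative answer.

## 6. Examples

Throughout this section, $X=[0,1]$.

### 6.1. Null sets

Let $A(I)=I$ if $I$ has measure zero, and $A(I)=X$ otherwise. This closure preserves finite unions, but no HS induces it. Indeed, $[1/2,1]$ would be unsafe for $0$ while all its countable closed subsets would be safe, contrary to Thm 5.1.

### 6.2. Finite sets

Let $A(I)=I$ if $I$ is finite, and $A(I)=X$ otherwise. Then $\mathcal J_y$ is the intersection of $\{I\mid y\notin I\}$ and the families $\{I\mid x\notin I^{(1)}\}$ for $x\in X$. Each of these has an increasing cofinal sequence, so it is based. By Thm 4.4, a closed HS induces $A$.

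No tame HS does. Suppose $(C_a)$ is a base for $\mathcal J_0$, and for each $x>0$ choose $a_x$ with $x\in C_{a_x}$. Since $\omega^\omega$ is second countable, there are distinct points $x_k$ for which $a_{x_k}$ converges. A convergent sequence in $\omega^\omega$ is bounded above. So some $C_a$ is infinite, a contradiction.

### 6.3. Non-Borel sets of safe states

Let $M\subseteq(0,1]$ be a non-empty analytic set, say $M=h(\omega^\omega)$ with $h$ continuous. The compact sets $C_a=h(\{a'\mid a'\le a\})$ increase with $a$, and their union is $M$. By Prop 3.3 and Cor 4.2, there is a planar polyhedral HS in which the states of $(0,1]$ that are safe for $0$ are exactly those of $M$. Thus the set of safe states need not be Borel.

### 6.4. A compact system without a base

Compactness of $\mathcal H$ cannot replace tameness in Thm 4.3. Enumerate the rationals of $[0,1]$ as $q_1,q_2,\dots$, and for $0<\tau\le1$ put
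$$\gamma(x,\tau)=\sin^2(\pi/\tau)\sum_{m\ge1}2^{-m}\max\bigl(0,\,1-|x-q_m|/\tau\bigr).$$
This function is continuous, has values in $[0,1]$, and vanishes at $\tau=1$. As $\tau\downarrow0$, it tends to 0 if $x$ is irrational and has no limit if $x$ is rational. For $2^{-j-1}<t\le2^{-j}$, let $h(x,t)=\gamma(x,2^{j+1}t-1)$.

On $\mathbb R^3$, let $F$ be the closure of
$$\{((x,t,z),(0,1,h(x,t)))\mid x,z\in[0,1],\ 0<t\le1\}.$$
Fix an irrational $b\in X$. Let $G$ send every point of the face $t=1$ of the unit cube to $(b,0,0)$. This HS is compact. Embed $X$ by $x\mapsto(x,0,0)$.

For irrational $x$, the function $h(x,\cdot)$ is continuous on $(0,1]$. So $(x,0,0)$ flows to the face $t=1$ and then jumps to $b$. For rational $x$, a flow from $(x,0,0)$ would have $\dot z=h(x,t)$ away from the times $2^{-j}$. Its derivative would be discontinuous at arbitrarily small positive times, so $(x,0,0)$ has no transition.

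The closed subsets of $X$ that are safe for $b$ are therefore the compact sets of rationals. By Christensen's theorem, this family is not based.

If absolutely continuous flows were allowed, every $x$ would reach $b$. So safe reachability can depend on the notion of solution, contrary to [MFDT17, Remark 2.4].

## Conclusions and Future Work

For tame systems observed on a cube, being a closure and having $\omega^\omega$-bases of safe sets are the only laws of safe reachability. Flows and infinite-dimensional state spaces give no closures beyond those of polyhedral systems with one extra dimension. Without tameness, the families of safe sets are intersections of based families, and unsafety of a compact set still has a countable witness.

Two questions remain open.

- Which closures are induced by *all* compact systems on Euclidean spaces, including those with set-valued flows? They satisfy the condition of Thm 4.4, and by Sec 6.4 they need not satisfy that of Thm 4.3.
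- Our systems are non-deterministic and use auxiliary states. Which closures remain when either feature is forbidden?

## Appendix A. Proofs

### Proof of Prop 4.1

The system reads a box that meets the initial set, converts it into a node of a scheme, saturates by taking limits, and writes the result back into $X$.

**Stacks.** Identify $w\in\{0,1,2\}^\omega$ with the number $\sum_{i\ge0}2w_i5^{-i-1}$. This is a homeomorphism onto a Cantor set $K\subseteq[0,1]$. Finite words are padded with zeros. Prefixing the letter $c$ is the affine map $c\cdot y=(y+2c)/5$, and the three intervals $c\cdot[0,1]$ are disjoint.

Let $K_0$ be the set of sequences with no 0, and $K_1$ the set of those with at most one 0. Both are closed. Write $\tilde u$ for the reverse of a word $u$.

For $s\in\omega^*$ and $u\in\{1,2\}^*$, define the **code** $\langle s,u\rangle$ by
$$\langle\varepsilon,u\rangle=0\,\tilde u\,0^{|u|+1}\,1,\qquad\langle sk,u\rangle=1^k\,2\,\langle s,u\rangle.$$
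The prefix of a code up to its second 0 determines $s$ and $u$. Hence:

> (†) A convergent sequence of codes is eventually constant or has its limit in $K_1$.

**The machine.** Let $p_0,p_1,\dots$ list the triples $(v,s,u)$ with $X_v\subseteq U^u_s$, each infinitely often, with blank entries allowed. Encode the list by some $r\in K$. Under the hypothesis of part 3, choose a computable list and take $r=0$.

A two-stack machine can simulate a Turing machine with an oracle written on its second stack. So there is a deterministic two-stack machine that, with $r$ on its second stack, behaves as follows.

- Suppose the first stack is $\tilde v$, with $v\in\{1,2\}^*$. If $p_{|v|}=(v',s,u)$ and $v'$ is a prefix of $v$, the machine halts with first stack $\langle s,u\rangle$. Otherwise it does not halt.
- If the first stack is in $K_0$, the machine searches forever for the end of its input.

Each control state other than $\mathsf{halt}$ has one instruction. It either pushes a letter, or pops a letter and branches on it.

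For closed $C\subseteq X$, put $L_u=\{s\mid U^u_s\cap C\ne\emptyset\}$. Then:

> (‡) The outputs on the inputs $\tilde v$ with $X_v\cap C\neq\emptyset$ are exactly the codes $\langle s,u\rangle$ with $s\in L_u$.

Indeed, an output $\langle s,u\rangle$ on $\tilde v$ satisfies $X_v\subseteq X_{v'}\subseteq U^u_s$. Conversely, a point $x\in C\cap U^u_s$ lies in a box $X_{v'}\subseteq U^u_s$. Choose $m\ge|v'|$ with $p_m=(v',s,u)$, and extend $v'$ to a word $v$ of length $m$ with $x\in X_v$.

**The system.** The modes are $\mathsf{read}$, $\mathsf{count}$, $\mathsf{write}$ and the control states of the machine, whose initial state is $\mathsf{start}$. Number the modes $1,2,\dots$. If $q$ has number $i$, write $q(x,y)$ for the point $(x,2i+y)$, where $x\in X$ and $y\in[0,1]$. A scalar first argument $z$ stands for $(z,0,\dots,0)$.

The jumps are as follows, with $x\in X$, $y,z\in[0,1]$ and $c\in\{1,2\}$.

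| Rule | From | To |
|---|---|---|
| J1 | $x$ | $\mathsf{read}(x,0)$ |
| J2 | $\mathsf{read}(\varphi_c(x),y)$ | $\mathsf{read}(x,c\cdot y)$ |
| J3 | $\mathsf{read}(x,y)$ | $\mathsf{start}(y,r)$ |
| J4 | $\mathsf{halt}(z,y)$ | $\mathsf{count}(z,1)$ |
| J5 | $\mathsf{count}(1\cdot z,y)$ | $\mathsf{count}(z,y/2)$ |
| J6 | $\mathsf{count}(2\cdot z,0)$ | $\mathsf{count}(z,1)$ |
| J7 | $\mathsf{count}(0\cdot z,y)$ | $\mathsf{write}(0,z)$ |
| J8 | $\mathsf{write}(x,c\cdot z)$ | $\mathsf{write}(\varphi_c(x),z)$ |
| J9 | $\mathsf{write}(x,0)$ | $x$ |

We add the machine's instructions. For a letter $c\in\{0,1,2\}$, a push on the first stack is $q(z,y)\to q'(c\cdot z,y)$, and a pop is $q(c\cdot z,y)\to q_c(z,y)$. The second stack is treated alike.

Every rule is an affine image of a cube, and only J3 involves $r$. So the system is polyhedral, and parts 2 and 3 hold. It remains to prove part 1.

**Necessity.** Let $Z$ be closed and invariant, and let $C=Z\cap X$. By J1 and J2, $\mathsf{read}(x,\tilde v)\in Z$ whenever $\varphi_v(x)\in C$. By J3, (‡) and J4, the set
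$$M_u=\{s\mid\mathsf{count}(\langle s,u\rangle,1)\in Z\}$$
contains $L_u$.

If $sk\in M_u$, then $k$ applications of J5 give $\mathsf{count}(2\cdot\langle s,u\rangle,2^{-k})\in Z$. If this holds for infinitely many $k$, then $\mathsf{count}(2\cdot\langle s,u\rangle,0)\in Z$, and J6 gives $s\in M_u$. So $M_u$ is saturated.

Consequently, if $U^u$ flags $C$, then $\varepsilon\in M_u$. Rules J7 and J8 then give
$$\mathsf{write}(\varphi_u(0),\eta_u)\in Z,\qquad\text{where }\eta_u=2/5^{|u|+2}.$$
Taking limits as $|u|\to\infty$ and applying J9, we get $\operatorname{out}(C)\subseteq C$.

**Sufficiency.** Let $C$ be closed with $\operatorname{out}(C)\subseteq C$, and put $S_u=\operatorname{sat}L_u$. We define four closed sets $Z_1,\dots,Z_4$ disjoint from $X$, and show that $C\cup Z_1\cup\dots\cup Z_4$ is invariant.

*Reading.* Let
$$Z_1=\{\mathsf{read}(x,\tilde v)\mid v\in\{1,2\}^*,\ \varphi_v(x)\in C\}\cup\mathsf{read}(X\times K_0).$$
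A convergent sequence of words over $\{1,2\}$ is eventually constant or has its limit in $K_0$. So $Z_1$ is closed. J1 sends $C$ into $Z_1$, and J2 preserves $Z_1$.

*Computing.* Let $Z_2$ be the closure of the set of configurations that the machine reaches from the image of $Z_1$ under J3. All these configurations have both stacks in $K$. On such configurations, the machine step is a continuous map with clopen domain, so it preserves $Z_2$. By (‡) and (†), the first stack of a halting configuration in $Z_2$ is either in $K_1$ or a code $\langle s,u\rangle$ with $s\in L_u$.

*Counting.* Let $Y_{\varepsilon,u}$ be $\{1\}$ if $\varepsilon\in S_u$, and empty otherwise. For the other nodes let
$$Y_{tj,u}=\overline{\{2^{-(k-j)}\mid k\ge j,\ tk\in S_u\}}.$$
Note that $s\in S_u$ implies $1\in Y_{s,u}$. Define
$$Z_3=\{\mathsf{count}(\langle s,u\rangle,y)\mid y\in Y_{s,u}\}\cup\mathsf{count}(K_1\times[0,1]).$$
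This set is closed by (†), and J4 sends $Z_2$ into it. Popping a letter preserves $K_1$, so we need only check J5 and J6 on codes.

- J5 applies to $\langle tj,u\rangle$ with $j\ge1$. If $y\in Y_{tj,u}$, then $y/2\in Y_{t(j-1),u}$, as required.
- J6 applies to $\langle t0,u\rangle$ only when $0\in Y_{t0,u}$. In that case infinitely many children of $t$ lie in $S_u$. Hence $t\in S_u$ and $1\in Y_{t,u}$.

Rule J7 sends $Z_3$ either into $\mathsf{write}(X\times K_0)$, or to a state $\mathsf{write}(0,\tilde u\,0^{|u|+1}1)$ such that $U^u$ flags $C$.

*Writing.* Let $W$ consist of the states of this last kind and all states obtained from them by repeating J8. Define
$$Z_4=\overline W\cup\mathsf{write}(X\times K_0).$$
On $X\times K$, rule J8 is a continuous map with clopen domain, and it preserves $X\times K_0$. So it preserves $Z_4$.

Finally, suppose $\mathsf{write}(x,0)\in Z_4$. Since $0\notin K_0$, this state is a limit of states of $W$ whose stacks begin with 0. These states have the form $\mathsf{write}(\varphi_{u_j}(0),\eta_{u_j})$, where $U^{u_j}$ flags $C$. Since $\eta_{u_j}\to0$, we have $|u_j|\to\infty$. Hence $x\in\operatorname{out}(C)\subseteq C$, so J9 sends $Z_4$ into $C$.

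This covers all the rules. ∎

### Proof of Thm 5.2

**Part 1.** Take a cylindrical decomposition of $\mathbb R^2$ compatible with $F$, $G$ and $\mathbb R\times\{0\}$. Let $P$ be the finite set of point cells of its base. Put $S=\mathsf{Rf}(I)$ and $D=\overline S$. We claim that
$$\mathsf{Rs}(I)=D\cup\mathsf{Rs}(P\cap D).\tag{2}$$
The right side is closed and lies between $I$ and $\mathsf{Rs}(I)$. To see that it is invariant, it suffices to consider a transition $x\to y$ with $x\in D\setminus P$. Let $(l,m)$ be the component of $\mathbb R\setminus P$ containing $x$.

*Jumps.* The cell containing $(x,y)$ is a graph or a band over $(l,m)$. So it contains the graph of a continuous function, defined near $x$, that passes through $(x,y)$. Applying this function to points of $S$ tending to $x$ gives $y\in D$.

*Flows.* The case $y=x$ is trivial, and by symmetry we may assume $y>x$. By the mean value theorem, the flow has positive velocity at some state in $(l,m)$. So $F$ has a cell over $(l,m)$ that lies above the axis. This cell contains the graph of a continuous positive function on $(l,m)$. Separation of variables gives $z\to z'$ whenever $l<z<z'<m$.

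Since $S$ has points arbitrarily close to $x$, we get $(x,m)\subseteq S$. If $y\le m$, then $y\in D$. Otherwise $m\in P\cap D$, and a final segment of the flow gives $m\to y$. This proves (2).

Now let $b\in\mathsf{Rs}(I)$ be bad. Since $\mathsf{Rs}$ preserves finite unions, (2) gives a point $p\in D$ with $b\in\mathsf{Rs}(\{p\})$. Write $p=\lim y_k$, with $y_k\in\mathsf{Rf}(\{x_k\})$ and $x_k\in I$. A convergent subsequence of $(x_k)$, together with its limit, is an unsafe set of rank at most 1.

**Parts 2 and 3.** Define intervals by recursion, starting from $N_\varepsilon=[1/2,1]$. If $N_s=[p_s,p_s+\ell]$, let
$$N_{sk}=\Bigl[p_s+\frac{\ell}{4^{k+1}},\ p_s+\frac{2\ell}{4^{k+1}}\Bigr],\qquad V_s=\Bigl(p_s+\frac\ell2,\ p_s+\ell\Bigr).$$
The open intervals $V_s$ are pairwise disjoint. The intervals $N_{sk}$ converge to $p_s$ and do not contain it.

Given a countable ordinal $\alpha$, build a well-founded tree $T$ with ordinal labels $o(s)$, starting from $o(\varepsilon)=\alpha$.

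- A node labelled 0 is a leaf.
- A node labelled $\beta+1$ has all its children in $T$, each labelled $\beta$.
- A node with a limit label has all its children in $T$, with labels increasing to that limit.

*Claim.* Let $L$ be a set of leaves of $T$, and let $C$ be a closed set that meets $V_s$ for each $s\in L$. If $s\in\operatorname{sat}L$, then $(C\cap N_s)^{(o(s))}\ne\emptyset$.

The tree $T$ is saturated, so $\operatorname{sat}L\subseteq T$. We argue by induction on $o(s)$. A leaf in $\operatorname{sat}L$ must lie in $L$, and then $C$ meets $V_s\subseteq N_s$. Any other $s\in\operatorname{sat}L$ has infinitely many children in $\operatorname{sat}L$. For each $\beta<o(s)$, all but finitely many of them have label at least $\beta$. By induction, $p_s$ is an accumulation point of $(C\cap N_s)^{(\beta)}$. Hence $p_s\in(C\cap N_s)^{(o(s))}$, which proves the claim.

Now suppose that a scheme has $U_s=V_s$ at every leaf of $T$, and that $I\subseteq[1/2,1]$ is a closed set with $L(I)$ equal to the set of leaves. Each node $s\in T$ appears in $\operatorname{sat}L(I)$ by stage $o(s)$. By (∗), $I$ has a flagged countable closed subset of rank at most $\alpha$. By the claim, it has none of smaller rank. So in the system of Cor 4.2, with bad state 0, the witness rank of $I$ is $\alpha$.

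For part 2, take $U_s=V_s$ for *all* $s$. This gives one rational system, independent of $\alpha$. Let $I$ be the closure of the set of midpoints of the $V_s$, with $s$ a leaf of $T$. Since the $V_s$ are open and pairwise disjoint, $L(I)$ is the set of leaves.

For part 3, let $\alpha$ be computable. Following a Kleene notation for $\alpha$ gives a tree $T$ whose set of leaves is computably enumerable. Take $U_s=V_s$ at the leaves, $U_s=\emptyset$ elsewhere, and $I=[1/2,1]$. The resulting system is rational, and the witness rank is $\alpha$.

Conversely, take a rational polyhedral HS, a rational polytope $I$ and a rational bad state. With $E_i=G$ in the proof of Thm 3.4, quantifier elimination makes $L(I)$ decidable. If $I$ is unsafe, then by Spector's theorem $\varepsilon$ appears in $\operatorname{sat}L(I)$ at a computable stage. By (∗), that stage bounds the witness rank. ∎
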